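# The Failure of Optimism against Strategic Buyers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study standard bandit algorithms in posted-price auctions where the buyer exactly maximizes his $\gamma$-discounted surplus. The robust UCB algorithm is known to have logarithmic regret against $\epsilon$-strategic buyers. We show that against an exact optimizer its worst-case regret is linear, for every $\gamma\in(0,1)$ and every tuning, and that it can lose almost all of the revenue. For every distribution in a broad class and $\gamma$ close to one, its regret is $\Omega(T^{1-\kappa})$ with $\kappa=e^{-\Omega(1/(1-\gamma))}$. In contrast, under a margin condition, unmodified Tsallis-INF achieves regret in $O(\log T+1/(1-\gamma)^2)$ without knowing $\gamma$. A tuned learning rate improves this to $O(\log T+1/(1-\gamma))$.

## 1 Introduction

Publishers who sell through an ad exchange often set reserve prices by trial and error. When one advertiser dominates the bidding, the reserve acts as a posted price. Choosing among finitely many such prices looks like a stochastic bandit problem, for which the usual choice is UCB (Auer et al., 2002a). However, the advertiser comes back, and he may refuse a price today in order to see a better one tomorrow.

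Mohri and Muñoz Medina (2015) proposed to protect UCB by widening its confidence intervals enough to absorb $L$ lies. Their algorithm, R-UCB, has logarithmic regret against an *$\epsilon$-strategic* buyer, who gives up lying when the gain falls below a tolerance. That gain is discounted back to a fixed initial round, so such a buyer stops lying for good after a bounded time. An exact optimizer has no such deadline: late in the game he cares about the next ten rounds as much as he did at the start. What does R-UCB earn from him? Is the relaxation a convenience of the analysis, or does the algorithm depend on it?

We show that the algorithm depends on it. When an optimistic seller returns to a high price, the competing indices are nearly tied, and a few refusals send him back to the low price. The reward for lying is immediate and does not fade as data accumulate. This leads to two lower bounds, which also cover plain UCB.

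- For every $\gamma\in(0,1)$ and any two prices in $(0,1)$, there are distributions on which the buyer can always afford the high price, yet the seller earns little more than the low one. The same distributions defeat all tunings, including those that depend on $T$ (Theorem 1).
- The failure extends beyond specially chosen distributions. Suppose that the low price is always affordable and the optimal high price only sometimes is. Then the regret against a patient buyer is $\Omega(T^{1-\kappa})$, with $\kappa$ exponentially small in $1/(1-\gamma)$ (Theorem 2).

We then show that the buyer's incentive to lie is small when the seller updates a price distribution smoothly. As a consequence, EXP3 keeps its $\sqrt T$ regret and Tsallis-INF keeps its logarithmic regret, with a coefficient of $\log T$ that does not depend on $\gamma$ (Corollary 1 and Theorem 3).

Section 2 reviews earlier work and Section 3 describes the model. The lower bounds are proven in Section 4 and the upper bounds in Section 5.

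## 2 Previous work

Kleinberg and Leighton (2003) analyzed posted pricing against truthful buyers. Amin et al. (2013) introduced strategic regret and proved a worst-case lower bound of order $\sum_{t\le T}\gamma^{t-1}$. For random valuations and finitely many prices, they gave a phased algorithm with regret $\widetilde O(T^a+(1-\gamma)^{-1/a})$ for a chosen $a\in(0,1)$. They closed by asking when standard algorithms such as UCB or EXP3, perhaps slightly modified, work against strategic buyers. Mohri and Muñoz Medina (2015) gave a positive answer for UCB under their relaxed model. Our results answer the question for both algorithms in the original model.

Later guarantees against exact optimizers use algorithms built for the purpose. For fixed valuations, see Drutsa (2017) and Zuo (2026). For random valuations, the strongest results we know are those of Haghtalab et al. (2022), who delay the feedback of an elimination algorithm. Their dependence on $1/(1-\gamma)$ is additive, up to logarithms, when $\gamma$ is known, and multiplicative when it is not. For finitely many prices, Theorem 3 is additive in both cases and uses no delay. The idea of limiting manipulation by making the buyer's future utility stable appears in Liu et al. (2018), who enforce it through differential privacy. Our regret calculation follows the self-bounding method of Wei and Luo (2018) and Zimmert and Seldin (2021).

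UCB is known to be fragile in other ways. An attacker can derail it with logarithmically many corruptions (Jun et al., 2018; see also Lykouris et al., 2018), and misspecified rewards can make its regret polynomial (Fan and Glynn, 2021). On the other hand, it tolerates arms that inflate their own rewards within a budget (Feng et al., 2020). Undiscounted opponents can exploit many no-regret learners (Deng et al., 2019). These results do not determine the behavior of a discounting buyer. His lies must pay for themselves within a horizon that is negligible compared with $T$, and our task is to show that his optimal policy nevertheless sustains the attack.

## 3 Setup

### 3.1 Scenario

A seller announces an algorithm for choosing prices from a set $\mathcal P\subset(0,1]$ of size $K\ge2$. In each of $T\ge 2$ rounds, the buyer privately draws an independent valuation $v_t\in[0,1]$ from a distribution $\mathcal D$, is offered $p_t\in\mathcal P$, and accepts ($a_t=1$) or rejects ($a_t=0$). He *lies* if $a_t\ne\mathbb 1_{v_t>p_t}$.

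Let $\mu_p=p\,\mathcal D(v>p)$, let $p^*$ maximize $\mu_p$ over $\mathcal P$, and let $\Delta_p=\mu_{p^*}-\mu_p$. The strategic regret is
$$\mathrm{Reg}_T=T\mu_{p^*}-\mathbb E\Big[\sum_{t=1}^Ta_tp_t\Big].$$

### 3.2 Strategic buyers

The buyer knows $\mathcal D$ and discounts by $\gamma\in(0,1)$. We write $H=1/(1-\gamma)$, so that $1+\gamma H=H$. If the seller is in state $x$ and moves to $x^{p,a}$ after price $p$ and answer $a$, the buyer's optimal surplus, discounted to the current round, satisfies
$$V_t(x)=\mathbb E\Big[\max_{a\in\{0,1\}}\ a(v_t-p_t)+\gamma V_{t+1}(x^{p_t,a})\Big],\qquad V_{T+1}=0.\tag{1}$$
The buyer is *strategic* if he always chooses a maximizer in (1). Our results hold however he breaks ties.

### 3.3 Optimistic sellers

Let $n_p$ and $s_p$ be the numbers of offers and acceptances of $p$ before round $t$. For $L\ge0$ and $\alpha>0$, the algorithm R-UCB$_{L,\alpha}$ first offers each price once, in increasing order. It then offers the price with the largest index
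$$I_p(t)=\frac{ps_p}{n_p}+B_p(n_p,t),\qquad B_p(n,t)=\frac{Lp}{n}+\sqrt{\frac{\alpha\log t}{n}},$$
breaking ties by a fixed priority. The algorithm of Mohri and Muñoz Medina has $\alpha=2$, and UCB has in addition $L=0$.

We will use the following facts without comment. In $n$, the function $nB_p$ is nondecreasing and $\sqrt nB_p$ is nonincreasing. In $t\ge2$, the function $B_p$ is nondecreasing and $B_p/\sqrt{\log t}$ is nonincreasing.

## 4 Regret analysis of optimistic sellers

Throughout this section the seller runs R-UCB$_{L,\alpha}$ on two prices $l<h$, and $\mathcal D(v>l)=1$. A *visit* is a maximal run of consecutive offers of $h$. The *boycott* is the strategy that accepts every $l$ and rejects every $h$.

Define the buyer's *cost* $c_t\in[0,1]$ to be $p_t-l$ if he accepts and $v_t-l$ if he rejects. His surplus in round $t$ is $v_t-l-c_t$, so he minimizes expected discounted cost. Let $J(x)$ be the minimum from the state $x=(n_l,s_l,n_h,s_h)$, and let $x^+$ and $x^-$ be the states after acceptance and rejection. By (1), he accepts $p$ if
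$$v-p>\gamma\big(J(x^+)-J(x^-)\big),\tag{2}$$
and rejects if the reverse strict inequality holds.

Write $x\succeq x'$ if the two states have the same $n_l$ and $n_h$, while $s_l\ge s_l'$ and $s_h\le s_h'$.

**Lemma 1.** *Let $x\succeq x'$. Suppose that a play from $x$ accepts every $l$, and accepts its $j$-th offer of $h$ only if a play from $x'$ accepts its own $j$-th offer of $h$. Then, by every round, the first play has received no more offers of $h$ than the second.*

*Proof.* A first violation would occur in a round that both plays begin with equal counts. In that round $I_l$ is at least as large in the first play, and $I_h$ is at most as large. So if the first play is offered $h$, the second is too. □

**Lemma 2.** *If $x\succeq x'$, then $J(x)\le J(x')$. In particular, a strategic buyer accepts every $l$, and rejects $h$ whenever $v_t<h$.*

*Proof.* Couple the two games so that the $j$-th offer of each price comes with the same valuation in both. From $x$, accept every $l$ and answer the $j$-th offer of $h$ as an optimal buyer starting from $x'$ would.

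By Lemma 1, applied round by round, this offer arrives no earlier than in the game from $x'$. All valuations needed to compute the answer have therefore been seen. Offers of $l$ cost nothing, and each offer of $h$ costs the same as its counterpart and is discounted at least as much. Hence $J(x)\le J(x')$.

The last claim follows from (2), since $x^+\succeq x^-$ when $l$ is offered and $x^-\succeq x^+$ when $h$ is offered. □

### 4.1 Linear regret for every discount factor

When valuations are slightly above $h$, the buyer accepts $h$ only if this has no effect on the prices of the near future.

**Proposition 1.** *Let $M\ge1$ be an integer and let $\mathcal D(h<v\le h+\delta)=1$, where $\delta<\gamma^M(h-l)/H^2$. For every $t$, the prices offered to a strategic buyer in rounds $t,\dots,t+M$ are those he would be offered by starting the boycott in round $t$.*

*Proof.* Let $N(x)$ be the discounted number of offers of $h$ under the boycott from $x$. Each offer of $h$ costs between $h-l$ and $h-l+\delta$. By Lemma 1, no strategy postpones these offers more than the boycott does. Thus
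$$(h-l)N(x)\le J(x)\le(h-l)N(x)+\delta H.$$
If the buyer accepts $h$ in round $t$ at state $x$, then (2) gives
$$\gamma(h-l)\big(N(x^+)-N(x^-)\big)\le\delta+\gamma\delta H=\delta H.$$

Suppose the boycotts from $x^+$ and $x^-$ first see different prices in round $t+1+k$. Matching their $j$-th offers of $h$ and using Lemma 1, we get $N(x^+)-N(x^-)\ge\gamma^k(1-\gamma)$. This forces $k\ge M$.

Consequently, whatever the strategic buyer does in round $t$, the boycotts started in rounds $t$ and $t+1$ see the same prices in rounds $t+1,\dots,t+M$. Applying this to $t,t+1,\dots$ in turn proves the claim. □

**Theorem 1.** *Let $\gamma\in(0,1)$, $0<l<h<1$ and $\xi>0$. There exist $\delta\in(0,1-h]$ and $M$, depending only on these four numbers, such that the following holds. If $\mathcal D(h<v\le h+\delta)=1$, then for all $L$, $\alpha$ and $T$, the regret of R-UCB$_{L,\alpha}$ against a strategic buyer satisfies*
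$$\mathrm{Reg}_T\ge\max\Big\{\frac{(h-l)\,T}{4h^2/l^2+3},\ \ (h-l-\xi)\,T-L-\alpha^2-M\Big\}.$$

*Proof.* We may assume $\xi\le l/4$. Set
$$R=\lceil4h^2/l^2\rceil,\qquad A_0=2R+8,\qquad t_*=8A_0,$$
$$A=(R+1)t_*+\frac{A_0}{h}\Big(1+\frac{8(R+3)}l\Big),\qquad M=\Big\lceil\frac{t_*+2A}\xi\Big\rceil,$$
and choose $\delta$ as in Proposition 1.

Let $\beta(t)=B_l(t,t)$, and let $t_1$ be the largest integer with $\beta(t_1)>8/l$, or $0$ if there is none. Since $\log t\le\sqrt t$, we have $t_1\le L+\alpha^2$. The function $\beta$ is nonincreasing for $t\ge3$ and $t\beta(t)$ is nondecreasing, so
$$t\ge3\ \text{ and }\ \beta(t)<2\quad\Longrightarrow\quad t_1<lt/4.\tag{3}$$

Call a round *balanced* if it begins with $n_h\le(R+1)n_l$. Round 3 is balanced. Assume that rounds $3,\dots,t$ are balanced, where $t\le T$. We will show that round $t+1$ is balanced too.

*Step 1: visits begin near a tie.* Let a visit begin in round $\tau\in[t_*,t]$. Then $n_l\ge2$ and $\tau\le(R+3)n_l$. Since $l$ was offered in round $\tau-1$,
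$$I_h(\tau)\le\Big(1+\frac1\tau\Big)I_h(\tau-1)\le\Big(1+\frac1\tau\Big)I_l(\tau-1)\le\Big(1+\frac1\tau\Big)\Big(1+\frac2{n_l}\Big)I_l(\tau).$$
Therefore
$$I_h(\tau)\le(1+A_0/\tau)\,I_l(\tau).\tag{4}$$

*Step 2: visits are short.* We have $n_h\le\tau$ and $\log\tau\ge2$. So $j\le\tau$ consecutive rejections of $h$ from round $\tau$ multiply $I_h$ by at most
$$\sqrt{\frac{n_h}{n_h+j}\cdot\frac{\log(\tau+j)}{\log\tau}}\le\sqrt{\frac{1+j/(2\tau)}{1+j/\tau}}\le1-\frac j{8\tau},$$
while $I_l$ does not decrease. By (4), the boycott ends the visit within $t_*$ rounds. By Proposition 1, so does the strategic buyer.

A visit that begins before $t_*$ has $n_l<t_*$ throughout, so by balance it occupies at most $(R+1)t_*$ of the first $t$ rounds. This last bound thus holds for every visit.

*Step 3: acceptances are rare.* Take an interval of at most $M$ rounds inside $(t_1+t_*,t]$, starting at $u$. We claim that $h$ is accepted at most $A$ times in it. If no visit begins in the interval, this follows from Step 2.

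Otherwise, let the last such visit begin at $\tau$, and let $i$ be the number of acceptances of $h$ in $[u,\tau)$. By Proposition 1, the boycott from $u$ reaches round $\tau$ with the same counts and is also offered $h$. Hence $I_h(\tau)-ih/n_h\ge I_l(\tau)$, and (4) gives $i\le A_0I_l(\tau)/h$. Moreover,
$$I_l(\tau)\le1+(\tau/n_l)\,\beta(\tau)\le1+8(R+3)/l.$$
Adding the last visit proves the claim. The number of acceptances of $h$ in the first $t$ rounds is therefore at most
$$t_1+t_*+A(t/M+1).\tag{5}$$

*Step 4: balance persists.* If round $t+1$ is not balanced, then $h$ is offered in round $t$ with $n_h\ge Rn_l$. In that case $B_h(n_h,t)\le(h/l)B_l(n_h,t)\le B_l(n_l,t)/2$, so $I_h(t)\ge I_l(t)$ implies
$$hs_h/n_h\ge l+\beta(t)/2.\tag{6}$$
If $t\le M$, the boycott from round 1 sees the same prices up to round $t$. Then (6) also holds with $s_h=0$, which is impossible.

If $t>M$, then (6) gives $\beta(t)<2$ and $s_h\ge ln_h\ge lt/2$. But (3) and (5) give $s_h<lt/4+\xi t\le lt/2$, a contradiction. This completes the induction.

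At the end of the game, balance gives $n_l\ge T/(R+2)$. Since $\mu_{p^*}=h$, the first bound follows. By (5), the revenue is at most $(l+\xi)T+t_1+M$, which gives the second. □

Taking $l$ and $\xi$ small and $h$ close to one, the seller keeps an arbitrarily small fraction of the optimal revenue as $T\to\infty$, for any fixed tuning.

Exact optimization is not essential here. Suppose the buyer only chooses an action within $\epsilon$ of the maximum in (1). If $\delta+\epsilon<\gamma^M(h-l)/H^2$, he still accepts every $l$, and Proposition 1 holds with $\delta+\epsilon$ in place of $\delta$. Theorem 1 then follows as before. The guarantee of Mohri and Muñoz Medina thus relies on the tolerance being measured at a fixed initial round.

### 4.2 Nearly linear regret for patient buyers

Theorem 1 uses concentrated distributions. In general, a streak of high valuations may tempt the buyer to accept $h$ until the seller has learned that it is the better price. We show that for a patient buyer this happens too rarely to help much.

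Assume that $\mathcal D$ has no atom at $h$ and that $r=\mathcal D(v<h)>0$. Define
$$g=\mathbb E[\min(v,h)]-l>0,\qquad k_0=\lceil6h/l\rceil,\qquad b=k_0+2,\qquad\theta=rlg/16,$$
$$m=\lfloor gH/(4b)\rfloor,\qquad\pi=\exp\big(-mg^2/(8b^2)\big).$$
Choose $\gamma_0<1$ so that $mg\ge8$ and $\pi\le1/2$ for all $\gamma\ge\gamma_0$. We will track $Y=ln_h-hs_h$, the revenue that the seller has lost so far by offering $h$ instead of $l$.

**Proposition 2.** *Let $\gamma\ge\gamma_0$. There exists $t_0$, independent of $T$, with the following property. Suppose a visit begins in round $t\in[t_0,T/2]$ with $n_h\le t^{1/4}$. Let $\Lambda$ be its length and $Y'$ the change in $Y$ during it. Then, conditionally on the past,*
$$\mathbb P(\Lambda>m)\le\pi,\qquad\mathbb E\big[(Y'-\theta\Lambda)\mathbb 1_{\Lambda\le m}\big]\ge rl/2.$$

*Proof.* *Step 1: the seller near round $t$.* Let $\omega=\lfloor t^{1/4}\rfloor$, and call rounds $t-1,\dots,t+\omega$ the *window*. Take $t_0$ so large that $\gamma^{\omega-m}H\le1$. Costs after the window, discounted to any round up to $t+m$, then total at most 1.

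Uniformly over the window and over plays that accept every $l$,
$$n_h(I_l-I_h)=Y-hL-\sqrt{\alpha n_h\log t}+o(1)\qquad(t\to\infty).$$
The left side is nonnegative in round $t-1$ and nonpositive in round $t$. These two rounds begin with the same $Y$ and the same value $n$ of $n_h$. So $Y-hL-\sqrt{\alpha n\log t}=o(1)$ in round $t$. As $Y\le ln$, we get $\sqrt{\alpha(\log t)/n}\le4l/3$ for large $t_0$. Hence
$$\psi(j)=jl-\sqrt{\alpha\log t}\,\big(\sqrt{n+j}-\sqrt n\big)$$
has increments in $[l/3,l]$.

After $j$ further offers of $h$, of which $i$ were accepted, call $z=\psi(j)-ih$ the *margin*. For large $t_0$, it is within $e_0=rl/12$ of $n_h(I_l-I_h)$ throughout the window. Thus $h$ is offered only if $z\le e_0$, and $l$ only if $z\ge-e_0$.

A rejection raises $z$ by at least $l/3>2e_0$. So, from a margin $z\ge-e_0$, the boycott meets at most one more offer of $h$ in the window. In particular, $J\le2$ at the start of the visit.

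*Step 2: one acceptance can be undone.* We claim that, at any state $x$ in the first $m$ rounds of the visit,
$$0\le J(x^+)-J(x^-)\le b.\tag{7}$$
The lower bound is Lemma 2. For the upper bound, play as follows from $x^+$. Reject $k_0$ offers, then copy an optimal play from $x^-$, feeding it the fresh valuations. Switch to the boycott as soon as $l$ is offered.

While copying, the margin exceeds that of the copied play by at least $k_0l/3-h>2e_0$. Within the window, the switch therefore occurs no later than the stage at which the copied play is first offered $l$. The expected discounted cost is at most $k_0+J(x^-)+1$ in the window and 1 after it. This proves (7).

*Step 3: drift.* Let $J_u$ be the value of $J$ in round $t+u$. An offer of $h$ has expected cost at least $g$. For $u<\min(\Lambda,m)$, the Bellman equation thus gives $J_u\ge g+\gamma\,\mathbb E[J_{u+1}\mid\text{past}]$. When $J_u\le gH/2$, this implies
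$$\mathbb E[J_{u+1}\mid\text{past}]\le J_u-g/2,$$
and then $J_{u+1}\le J_u+b$ by (7). Since $2+bm\le gH/2$, induction shows that the condition $J_u\le gH/2$ holds for all such $u$.

Hence $J_u+gu/2$, stopped at $\min(\Lambda,m)$, is a supermartingale that starts at or below 2. Each increment lies, given the past, in an interval of length $b$. Optional stopping gives $\mathbb E[\min(\Lambda,m)]\le4/g$. If $\Lambda>m$, the supermartingale rises by at least $mg/2-2\ge mg/4$. By the Azuma–Hoeffding inequality, this has probability at most $\pi$.

Finally, if $\Lambda\le m$, then $Y'$ is at least the final margin, so $Y'\ge-e_0$. With probability at least $r$ the first offer is rejected, in which case $\Lambda=1$ and $Y'=l$. The required expectation is therefore at least $rl-e_0-4\theta/g\ge rl/2$. □

**Theorem 2.** *Let $\mathcal D(v>l)=1$, $\mathcal D(v=h)=0$, $\mathcal D(v<h)>0$ and $\mu_h>l$. There exist $c,C>0$ and $\gamma_0<1$, depending only on $\mathcal D$, $l$ and $h$, such that for all $\gamma\ge\gamma_0$ and all fixed $L$ and $\alpha$, the regret of R-UCB$_{L,\alpha}$ against a strategic buyer satisfies*
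$$\liminf_{T\to\infty}\frac{\mathrm{Reg}_T}{T^{1-\kappa}}>0,\qquad\kappa=C\alpha\,e^{-c/(1-\gamma)}.$$

*Proof.* Let $\bar n(t)=\alpha(\log t)/\theta^2+2(1+hL)/\theta$. Under the boycott from round 1, the index rule selects $h$ only when $B_h(n_h,t)\ge l$, so $n_h=O(\log t)$. We can thus enlarge $t_0$ so that this boycott is offered $l$ in round $t_0$ and $\bar n(t)\le t^{1/4}$ for all $t\ge t_0$.

With probability $r^{t_0}$, the first $t_0$ valuations are below $h$, and by Lemma 2 the buyer follows the boycott in those rounds. We condition on this event.

Number the visits that begin in $(t_0,T/2]$. Let $Z_k$ be the value of $Y-\theta n_h$ after the $k$-th, and note that $Z_0\ge0$. Say that the seller is *trapped* after $k$ visits if all of them had length at most $m$ and $Z_1,\dots,Z_k>-1$.

Suppose he is trapped and visit $k+1$ begins in round $t$. Since $I_h(t)\ge l$,
$$\theta n_h-1\le Y\le hL+\sqrt{\alpha n_h\log t}\le hL+\frac{\theta n_h}2+\frac{\alpha\log t}{2\theta}.$$
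So $k+1\le n_h\le\bar n(t)$, and Proposition 2 applies to this visit.

Conditionally on $\Lambda\le m$, the increment $Z_{k+1}-Z_k$ has mean at least $rl/2$ and absolute value at most $2m$. Let $\zeta=rl/(8m^2)$. Using $e^{-y}\le1-y+y^2$ for $|y|\le1$, we obtain
$$\mathbb E\big[e^{-\zeta(Z_{k+1}-Z_k)}\ \big|\ \text{past},\ \Lambda\le m\big]\le1.$$

Let $W_k=1-e^{-\zeta(Z_k+1)}$ if the seller is trapped after $k$ visits, and $W_k=0$ otherwise. Keep $W_k$ constant after the last visit. The preceding inequality gives $\mathbb E[W_{k+1}]\ge(1-\pi)\,\mathbb E[W_k]$. A trapped seller makes at most $\bar n(T)$ visits, so he remains trapped through all of them with probability at least
$$(1-e^{-\zeta})(1-\pi)^{\bar n(T)}=\Omega\big(T^{-2\pi\alpha/\theta^2}\big).$$

On this event, $l$ is offered at least $T/3$ times when $T$ is large. By Lemma 2, an offer of $h$ yields expected revenue at most $\mu_h$. Hence $\mathrm{Reg}_T\ge(\mu_h-l)\,\mathbb E[n_l]$, with $n_l$ the final count. The theorem follows because $\pi\le\exp(-g^3H/(64b^3))$. □

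For example, the theorem applies to valuations uniform on $(0.1,1]$ with prices $0.1$ and $0.5$. The robustness parameter $L$ does not appear in the exponent. To avoid polynomial regret, the exploration constant $\alpha$ must be exponential in $1/(1-\gamma)$.

## 5 Smooth pricing strategies

We return to an arbitrary finite set $\mathcal P$ and drop the assumptions of Section 4. We assume instead the margin condition
$$\mathcal D(|v-p|\le y)\le\lambda y\qquad\text{for all }p\in\mathcal P,\ y\ge0.\tag{8}$$
It holds for every bounded density, so it is compatible with both lower bounds.

Consider a seller who draws $p_t$ from a distribution $w_t$ and sets $w_{t+1}=F_t^{p_t,a_t}(w_t)$, where each $F_t^{p,a}$ is a continuously differentiable map of the open simplex into itself. We write $\|\cdot\|$ for the $\ell_1$ norm and for the induced operator norm on zero-sum vectors.

**Definition 1.** *The seller is $\sigma$-smooth in round $t$ if, for all $w$,*
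$$\max_{p,a}\|F_t^{p,a}(w)-w\|\le\sigma\qquad\text{and}\qquad\sum_pw_p\max_a\|DF_t^{p,a}(w)\|\le1+\sigma.$$

The second condition is only required on average over the price. This matters because importance weighting makes the update very sensitive after a rare price.

**Proposition 3.** *Suppose the seller is $\frac1{4H}$-smooth in every round from $t$ on. Then a strategic buyer lies about a price $p$ in round $t$ only if*
$$|v_t-p|\le H\,\|F_t^{p,1}(w_t)-F_t^{p,0}(w_t)\|.$$

*Proof.* By (1), it suffices to show that $V_u$ is $H$-Lipschitz for all $u\ge t$. This is clear for $u=T+1$. Assume it for $u+1$, let $\sigma=1/(4H)$, and write $V_u(w)=\sum_pw_pQ_p(w)$ with
$$Q_p(w)=\mathbb E\big[\max_a\ a(v-p)+\gamma V_{u+1}(F_u^{p,a}(w))\big].$$
By the first condition of Definition 1, $Q_p(w)-\gamma V_{u+1}(w)\in[-H\sigma,1+H\sigma]$ for all $p$ and $w$. Now
$$V_u(w')-V_u(w)=\sum_p(w'_p-w_p)Q_p(w')+\sum_pw_p\big(Q_p(w')-Q_p(w)\big).$$
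Since $w'-w$ sums to zero, the first sum is at most $(\frac12+H\sigma)\|w'-w\|$ in absolute value. By the second condition, the second sum is at most $\gamma H(1+\sigma+o(1))\|w'-w\|$ in absolute value as $w'\to w$.

The pointwise Lipschitz constant of $V_u$ is thus everywhere at most $\frac12+2H\sigma+\gamma H=H$. The open simplex is convex, so $V_u$ is $H$-Lipschitz. □

To check smoothness, we use the following observation. Suppose a derivative has the form $dw'_p=c_p\,dw_p-\nu_p\sum_qc_q\,dw_q$ for a probability vector $\nu$. Since $\sum_qdw_q=0$, its norm is at most
$$1+2\max_p|c_p-1|.\tag{9}$$

Both algorithms below use the loss $\ell_t=1-a_tp_t$ and the estimates $S_{t,p}=\sum_{u\le t}\ell_u\mathbb 1_{p_u=p}/w_{u,p}$. Let $\mu_{t,p}$ be the expected revenue in round $t$, given the past, if $p$ is offered. The pseudo-regret against $p^*$ is
$$\overline{\mathrm{Reg}}_T=\mathbb E\sum_t\sum_pw_{t,p}(\mu_{t,p^*}-\mu_{t,p}).$$

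EXP3 (Auer et al., 2002b), in its loss-based form, takes $w_{t,p}\propto e^{-\eta S_{t-1,p}}$ with $\eta=\sqrt{2\log K/(KT)}$. Against any adaptively chosen losses in $[0,1]$, its pseudo-regret is at most $\sqrt{2KT\log K}$ (Bubeck and Cesa-Bianchi, 2012, Theorem 3.1).

**Corollary 1.** *If $T\ge512H^2K\log K$, the regret of EXP3 against a strategic buyer is at most $(1+4\lambda H/K)\sqrt{2KT\log K}$.*

*Proof.* The assumption says that $\eta\le1/(16KH)$. After price $i$ and loss $\ell$, the update multiplies $w_i$ by $e^{-x}$, where $x=\eta\ell/w_i$. It then divides by a normalizer $Z\in[1-\eta,1]$. So it moves $w$ by at most $2\eta$.

Its derivative has the above form, with $c_i=e^{-x}(1+x)/Z$ and $c_p=1/Z$ for $p\ne i$. By (9), its norm is at most $1+4\eta/w_i$. EXP3 is therefore $4K\eta$-smooth. Proposition 3 and (8) give $|\mu_{t,p^*}-\mu_{p^*}|\le4\lambda H\eta$, so $\mathrm{Reg}_T\le\overline{\mathrm{Reg}}_T+4\lambda H\eta T$. □

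For $L\ge0$, let $\eta_t=(t+L^2)^{-1/2}$ and $\Psi(w)=2(\sum_p\sqrt{w_p}-1)$. The algorithm Tsallis-INF$_L$ takes $w_t$ to be the minimizer of $\langle w,S_{t-1}\rangle-\Psi(w)/\eta_t$ over the simplex. For $L=0$ this is the importance-weighted algorithm of Zimmert and Seldin (2021). The next lemma is proven in the appendix.

**Lemma 3.** *There is a universal constant $C$ such that Tsallis-INF$_L$ has the following properties.*

*(a) If $\eta_t\sqrt K\le1/2$, it is $C\eta_t\sqrt K$-smooth in round $t$, and $\|F_t^{p,1}(w)-F_t^{p,0}(w)\|\le C\eta_t(1-w_p)$.*

*(b) Against any buyer, $\overline{\mathrm{Reg}}_T\le2\sqrt K(L+1)+11\,\mathbb E\sum_t\eta_t\sum_{p\ne p^*}\sqrt{w_{t,p}}$.*

**Theorem 3.** *Assume (8) and $\Delta=\min_{p\ne p^*}\Delta_p>0$. Let $L_0=C_0H(\sqrt K+\lambda/\Delta)$, for a suitable universal constant $C_0$. The regret of Tsallis-INF$_L$ against a strategic buyer satisfies*
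$$\mathrm{Reg}_T\le726\sum_{p\ne p^*}\frac{1+\log T}{\Delta_p}+12\sqrt K(L+1)+13\,(L_0^2-L^2)_+.$$

*Proof.* Take $C_0=\max(2,4C)$ and let $T_0=(L_0^2-L^2)_+$. After at most $T_0$ initial rounds we have $\eta_t\le1/L_0$. From then on, Lemma 3(a), Proposition 3 and (8) give
$$|\mu_{t,p}-\mu_p|\le\frac\Delta4(1-w_{t,p}).$$

Let $G_t=\sum_pw_{t,p}\Delta_p$, so that $G_t\ge\Delta(1-w_{t,p^*})$. Since $\sum_pw_p(1-w_p)\le2(1-w_{p^*})$, each later round contributes at most $3G_t/2$ to the strategic regret. It contributes at least $\sum_{p\ne p^*}w_{t,p}(\Delta_p-\Delta/2)\ge G_t/2$ to the pseudo-regret.

With $G=\mathbb E\sum_tG_t$, and bounding the initial rounds trivially,
$$\mathrm{Reg}_T\le\tfrac32G+T_0,\qquad\overline{\mathrm{Reg}}_T\ge\tfrac12G-2T_0.$$
Now apply Lemma 3(b) together with $11\eta\sqrt w\le\Delta_pw/4+121\eta^2/\Delta_p$ and $\sum_t\eta_t^2\le1+\log T$. This yields
$$\frac G4\le121\sum_{p\ne p^*}\frac{1+\log T}{\Delta_p}+2\sqrt K(L+1)+2T_0,$$
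and the result follows. □

With $L=0$, the seller needs no knowledge of $\gamma$, $T$ or $\mathcal D$, and his regret is in
$$O\Big(\sum_{p\ne p^*}\frac{\log T}{\Delta_p}+\frac{K+\lambda^2/\Delta^2}{(1-\gamma)^2}\Big).$$
With $L=L_0$, the second term becomes $(K+\lambda\sqrt K/\Delta)/(1-\gamma)$. This recovers, against an exact optimizer, the rate $O(\log T+1/(1-\gamma))$ that Mohri and Muñoz Medina stated for $\epsilon$-strategic buyers. That tuning requires bounds on $\gamma$ and $\lambda/\Delta$.

## 6 Conclusion

Wider confidence intervals protect a seller against a fixed budget of lies, but a discounting buyer keeps lying as long as each lie pays off quickly. Optimistic sellers keep making it pay, and suffer linear or nearly linear regret as a result. Smooth sellers weaken the incentive, without delaying feedback or knowing the discount factor.

Our lower bounds use two prices, the lower of which is always affordable. We have not shown that UCB fails on every price set, nor that the exponent in Theorem 2 is tight. It also remains open whether the term $1/(1-\gamma)^2$ is necessary for unmodified Tsallis-INF, and how Thompson sampling fares against the same buyer.

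## A Proof of Lemma 3

Write $\eta=\eta_t\le1$ and $u_p=w_p^{-1/2}$. The first-order conditions say that $u_p-\eta S_{t-1,p}$ does not depend on $p$. After price $i$ and loss $\ell$, the update is therefore a *loss step* $w\mapsto\widetilde w$ followed by a *rescaling* $\widetilde w\mapsto w'$:
$$\widetilde u_p=u_p+\eta\ell u_i^2\,\mathbb 1_{p=i}-y,\qquad u'_p=\rho\,\widetilde u_p+y',\qquad\rho=\eta_{t+1}/\eta_t.$$
Here $y$ and $y'$ are the unique numbers that keep the coordinates positive and make the weights sum to one. Both maps are smooth by the implicit function theorem.

**The loss step.** Let $P=\widetilde w_i^{3/2}$ and $P'=\sum_{p\ne i}\widetilde w_p^{3/2}$. Differentiating the normalization in $\ell$ gives
$$\frac{dy}{d\ell}=\frac\eta{w_i}\cdot\frac P{P+P'},\qquad\frac{d\widetilde w_i}{d\ell}=-\frac{2\eta}{w_i}\cdot\frac{PP'}{P+P'}.$$
So $\widetilde w_i$ decreases in $\ell$ and the other weights increase. Since $P+P'\ge K^{-1/2}$, we have $0\le y\le\eta\sqrt K$.

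The ratio $PP'/(P+P')$ is at most $P\le w_i^{3/2}$. It is also increasing in both arguments, and $P\le\widetilde w_i$ and $P'\le1-\widetilde w_i$. So it is at most $\widetilde w_i(1-\widetilde w_i)\le w_i(1-\widetilde w_i)$. Integrating these two bounds and using $e^{2\eta}-1\le7\eta$, we obtain for all $\ell\in[0,1]$
$$\tfrac12\|\widetilde w-w\|=w_i-\widetilde w_i\le\min\big\{2\eta\sqrt{w_i},\ 7\eta(1-w_i)\big\}.\tag{10}$$

**Proof of (a).** All implied constants below are universal. A normalized map $u_p\mapsto\widehat u_p=f_p(u_p)+\text{const}$ has a derivative of the form required by (9), with
$$c_p=(u_p/\widehat u_p)^3f_p'(u_p),\qquad\nu_p\propto\widehat u_p^{-3}.$$

For the loss step, let $x=\eta\ell u_i$. Then
$$c_p=(1-y/u_p)^{-3}\quad(p\ne i),\qquad c_i=\frac{1+2x}{(1+x-y/u_i)^3}.$$
We have $y/u_p\le\eta\sqrt K\le1/2$ and $1-3x\le(1+2x)/(1+x)^3\le1$. The derivative thus has norm at most $1+O(\eta\sqrt K+\eta u_i)$.

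For the rescaling, $0\le1-\rho\le\eta^2$ and $y'\ge0$. The convex function $u\mapsto\sum_pu_p^{-2}$ equals one at $\widetilde u$ and at $\sqrt K\mathbf 1$. It is therefore at most one at $\rho\widetilde u+(1-\rho)\sqrt K\mathbf 1$, which gives $y'\le(1-\rho)\sqrt K$. Hence
$$|u'_p/\widetilde u_p-1|\le\eta^2\sqrt K\le\eta/2.$$
So the rescaling moves the weights by $O(\eta)$, and its derivative has norm at most $1+O(\eta)$ everywhere.

Composing the two steps and using (10) and $\sum_iw_iu_i\le\sqrt K$ proves smoothness. By (10), the two possible loss steps after price $i$ end within $28\eta(1-w_i)$ of each other. The rescaling is $O(1)$-Lipschitz, which proves the second claim.

**Proof of (b).** This is the potential argument of Zimmert and Seldin (2021), adapted to the offset $L$. Let
$$\Phi_t(S)=\min_w\ \langle w,S\rangle-\Psi(w)/\eta_t,$$
whose gradient is the minimizer. With $i=p_t$,
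$$\Phi_t(S_t)-\Phi_t(S_{t-1})=\int_0^{\ell_t}\frac{\widetilde w_i(\ell)}{w_{t,i}}\,d\ell\ \ge\ \ell_t-\frac{w_{t,i}-\widetilde w_i(1)}{w_{t,i}}.$$
Apply the first bound of (10) when $i\ne p^*$ and the second when $i=p^*$. The subtracted term then has conditional expectation at most $9\eta_t\sum_{p\ne p^*}\sqrt{w_{t,p}}$.

For $t\ge2$ we have $1/\eta_t-1/\eta_{t-1}\le\eta_t$, so
$$\Phi_t(S_{t-1})-\Phi_{t-1}(S_{t-1})\ge-\eta_t\Psi(w_t)\ge-2\eta_t\sum_{p\ne p^*}\sqrt{w_{t,p}}.$$
Finally, $\Phi_1(0)\ge-2\sqrt K(L+1)$ and $\Phi_T(S_T)\le S_{T,p^*}$. Summing over $t$ and using $\overline{\mathrm{Reg}}_T=\mathbb E[\sum_t\ell_t-S_{T,p^*}]$ completes the proof. □
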